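\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Half}{\mathbb H}
\newcommand{\Strip}{\mathbb S}
\newcommand{\Att}{\mathsf A}
\newcommand{\ran}{^{\mathsf{ran}}}
\newcommand{\avg}{^{\mathsf{avg}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{The Two Modes of a Dropout Neural Network:\\ When Is One Hidden Layer Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which pairs of functions a dropout neural network can approximate with its two modes of operation. In the random mode every weight is multiplied by an independent random filter, and in the expectation-replacement mode the filters are set to their mean. Manita et al.\ showed that one hidden layer is universal in the random mode, and they added a layer to be accurate in both modes. We ask whether that layer is needed.

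With unfiltered biases, the answer depends only on the law of the filter: one hidden layer suffices if and only if neither of its two Mellin transforms is of bounded type in a half-plane. Gaussian filters pass this test and all bounded filters fail it. For dropconnect, the function used in prediction is an explicit transform of the function fitted in training, and the only smooth functions that can be approximated in both modes are the multilinear polynomials. If biases are dropped as well, universality returns for tanh and GELU but not for ReLU. With two hidden layers, the two modes can be prescribed independently.

We also find the exact order of the error for Gaussian filters and polynomial targets. In particular, approximating $x^2$ to accuracy $\epsilon$ in both modes takes $\exp(\Theta(1/\epsilon))$ ReLU units in one hidden layer, against $O(\epsilon^{-2})$ units in two.
\end{abstract}

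\noindent\textbf{MSC2020:} 41A30; 41A25; 30H15; 68T07.

\section{Introduction}

\subsection{Universal approximation in two modes}

One hidden layer is enough to approximate any continuous function on a compact set, provided that the activation function is not a polynomial \citep{cybenko,leshno}. A network trained with dropout \citep{srivastava,wan}, however, computes two functions. During training its weights are multiplied by random filters, and it computes a random function $\Psi\ran$. For prediction the filters are replaced by their expectations, and it computes a deterministic function $\Psi\avg$.

\citet{manita} proved two universal approximation theorems for $\{0,1\}$-valued filters. The first makes $\Psi\ran$ close to a given function and works with one hidden layer, but they show by an example that $\Psi\avg$ may then be far off. The second makes both modes close, and it inserts an extra layer in order to cope with filters on the input edges. This leaves a question. Was the bad example an accident of the construction, or does a shallow network tie its two modes together? More generally, which pairs of functions can the two modes produce?

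To see what is involved, let the filter $f$ be a nonconstant real random variable, normalized so that $\E f=1$. For dropconnect with dropping probability $p\in(0,1)$ we write $\theta=1-p$, so that $f=1/\theta$ with probability $\theta$ and $f=0$ otherwise. A Gaussian filter has law $\mathcal N(1,\alpha)$ with $\alpha>0$. With one hidden layer,
\[
\Psi\ran(x)=c_0+\sum_{j=1}^N c_jf_j\,\sigma\Bigl(\sum_{i=1}^d w_{ji}f_{ji}x_i+b_j\Bigr),
\]
where all $f_j$ and $f_{ji}$ are independent copies of $f$. Therefore
\begin{equation}\label{eq:T}
\E\Psi\ran=T\Psi\avg,\qquad\text{where}\qquad Tg(x):=\E\, g(\mathbf f\odot x).
\end{equation}
Here $\mathbf f$ is a vector of $d$ independent filters and $\odot$ is the entrywise product. The operator $T$ also evaluates $\Psi\avg$ outside the input domain, where we may choose its values freely. The problem is to decide how much this freedom is worth.

\subsection{Approximation of pairs of functions}

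Let $K=[-1,1]^d$ and let $\|\cdot\|$ be the supremum norm on $K$. We call a pair $(\zeta,\xi)\in C(K)^2$ \emph{attainable} with $L$ hidden layers if for every $\epsilon>0$ some network with $L$ hidden layers satisfies
\begin{equation}\label{eq:attain}
\E\|\Psi\ran-\zeta\|<\epsilon\qquad\text{and}\qquad\|\Psi\avg-\xi\|<\epsilon .
\end{equation}
We write $\Att_L$ for the set of these pairs. Universal approximation in both modes means that $\Att_L$ contains every pair $(\zeta,\zeta)$.

Throughout the paper $\sigma$ is continuous and not a polynomial. If $f$ is unbounded, we also assume that $|\sigma(t)|\le C(1+|t|)$. Biases are not filtered, except in Theorem~\ref{thm:bias}.

\subsection{Main results 1: Attainable pairs}

For $\eta\in\{0,1\}$ put $\chi_\eta(y,s)=|y|^s(\sgn y)^\eta$ if $y\ne0$, and $\chi_\eta(0,s)=0$. The even and odd Mellin transforms of the filter,
\[
M_\eta(s):=\E\,\chi_\eta(f,s),
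\]
are holomorphic on the strip $\Strip=\{0<\re s<1\}$. We say that $M_\eta$ is \emph{of bounded type} if $M_\eta u=v$ on $\Strip$ for some bounded holomorphic functions $u\not\equiv0$ and $v$ on the half-plane $\Half=\{\re s>0\}$.

\begin{theorem}\label{thm:criterion}
The following are equivalent.
\begin{itemize}
\item[(i)] $(\zeta,\zeta)\in\Att_1$ for every $\zeta\in C(K)$.
\item[(ii)] $\Att_1=\{(\zeta,\xi)\in C(K)^2:\zeta(0)=\xi(0)\}$.
\item[(iii)] Neither $M_0$ nor $M_1$ is of bounded type.
\end{itemize}
If all moments of $f$ are finite, they are also equivalent to:
\begin{itemize}
\item[(iv)] $\Prob[f>t]\ne\Prob[f<-t]$ for arbitrarily large values of $t$.
\end{itemize}
\end{theorem}

The criterion involves neither the activation function nor the dimension. For a nonnegative filter with finite moments, it says that one hidden layer is enough exactly when the filter is unbounded. In particular, the extra layer of \citet{manita} cannot be removed for dropconnect. In that case we can say precisely what a shallow network predicts. Let $\mathbf 1_U$ be the indicator vector of a set $U$, and define
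\[
\Pi\zeta(x):=\theta^{-d}\sum_{U\subset\{1,\dots,d\}}(-p)^{d-|U|}\,\zeta(\theta x\odot\mathbf 1_U).
\]

\begin{theorem}\label{thm:dropconnect}
For dropconnect, $\Att_1=\{(\zeta,\Pi\zeta):\zeta\in C(K)\}$. This remains true if the first inequality in \eqref{eq:attain} is weakened to $\Prob[\|\Psi\ran-\zeta\|>\epsilon]<\epsilon$. If $\zeta\in C(K)$ is $d$ times continuously differentiable near the origin, then $(\zeta,\zeta)\in\Att_1$ if and only if $\zeta$ is a multilinear polynomial.
\end{theorem}

Here \emph{multilinear} means of degree at most one in each variable. For instance, with $d=1$ and $p=1/2$, a shallow network that fits $\sin(\pi x)$ in training predicts approximately $2\sin(\pi x/2)$. This holds for every width, every activation function and every training algorithm.

In the original version of dropconnect the biases are dropped too \citep{wan}. This additional noise can restore universality, and now the activation function decides.

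\begin{theorem}\label{thm:bias}
Let $d\ge2$, and consider dropconnect in which every hidden bias also has its own filter. The following are equivalent.
\begin{itemize}
\item[(i)] $(\zeta,\zeta)\in\Att_1$ for every $\zeta\in C(K)$.
\item[(ii)] $\Att_1=C(K)^2$.
\item[(iii)] There is no $\lambda\in\R$ for which $\sigma(\theta t)-\lambda\sigma(t)$ is a polynomial in $t$.
\end{itemize}
\end{theorem}

Returning to unfiltered biases, a second hidden layer removes every relation between the modes.

\begin{theorem}\label{thm:two}
For every filter and every activation function as above, $\Att_2=C(K)^2$.
\end{theorem}

\subsection{Main results 2: The price of a single hidden layer}

Gaussian filters satisfy condition (iv) of Theorem~\ref{thm:criterion}, so for them the question becomes quantitative. The following is a consequence of Theorem~\ref{thm:rate} below and of the lemmas used to prove it.

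\begin{corollary}\label{cor:rate}
Let $f$ be Gaussian and let $\sigma$ be the ReLU. Let $\zeta$ be a polynomial that is not multilinear, and let $m\ge 2$ be the least degree of a non-multilinear monomial of $\zeta$. The smallest error with which $N$ units in one hidden layer approximate $\zeta$ in both modes is
\[
\Theta\bigl((\log N)^{-m/2}\bigr).
\]
In either mode alone they achieve $O(N^{-1/2}(\log N)^C)$ for some $C$. With $N$ units in two hidden layers, the error in both modes is $O(N^{-1/2})$.
\end{corollary}

This is an exponential separation between one and two hidden layers. It already occurs for $x^2$ on an interval, and it requires no bound on the weights.

\subsection{Dropconnect \emph{vs.}\ Gaussian filters}

Gaussian filters are often used in place of binary filters with the same variance \citep{wang,srivastava}. In shallow networks the two have opposite approximation properties. Under dropconnect the fitted function determines the predicted one. Under Gaussian filters it determines only the value at the origin. Corollary~\ref{cor:rate} reconciles the two cases: the additional freedom comes from very rare filter values, and a network must be exponentially wide to encounter them.

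\subsection{Related literature}

The closest work is that of \citet{manita}, from which we take the two modes and the notion of approximating in both. Their first construction matches a network in expectation and then averages independent copies, and we use the averaging step in Lemma~\ref{lem:means}. The coefficients of $\Pi$ are their inversion coefficients, applied here to the input coordinates. They mention non-binary filters as a case that their algebraic argument does not cover.

\citet{foong} found a different gap between one and two hidden layers, which concerns the variance of the random mode. \citet{yao} recently determined, up to logarithms, the size that dropconnect ReLU networks of bounded depth need to approximate Sobolev balls. That result also concerns the random mode alone.

The difference between the two modes was studied by \citet{baldi} and by \citet{ma}. The latter call a network expectation-linear when the difference vanishes, and they note that this is very restrictive for a single layer. \citet{lengerich} observed that dropout damps an interaction of order $k$ by the factor $\theta^k$, which is the algebraic mechanism behind $\Pi$. We know of no earlier description of the attainable pairs, and of no lower bound on the depth or width that is specific to approximation in both modes.

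Our duality argument follows \citet{cybenko} and \citet{hornik}. It leads to the question of when a convolution can vanish on a half-line. For rapidly decaying measures, this is the subject of the extensions of Titchmarsh's theorem by \citet{domar} and \citet{ostrovskii}. The role of bounded type is familiar from the description of cyclic vectors for the backward shift by \citet{dss}. We prove the versions that we need.

\subsection{Structure of this paper}

Section~\ref{sec:spec} specifies the networks. Section~\ref{sec:pairs} treats attainable pairs and Section~\ref{sec:rates} treats rates. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and the conclusion. The proofs are in the appendices.

\section{Specification of the networks}\label{sec:spec}

\subsection{The two modes}

A network with $L$ hidden layers computes $h^{(0)}=x$,
\[
h^{(j)}=\sigma\bigl((W^{(j)}\odot F^{(j)})h^{(j-1)}+b^{(j)}\bigr)\qquad(1\le j\le L),
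\]
and the scalar output $(W^{(L+1)}\odot F^{(L+1)})h^{(L)}+b^{(L+1)}$. The output is $\Psi\ran(x)$ if all entries of the matrices $F^{(j)}$ are independent copies of $f$. It is $\Psi\avg(x)$ if all of them equal one. The same filters are used for all $x$.

The normalization $\E f=1$ loses nothing for filters with nonzero mean. Dividing the filters by their mean and multiplying the weights by it changes neither mode.

\subsection{Linear combinations}

Networks of equal depth can be placed side by side and joined at the output. The pairs $(\E\Psi\ran,\Psi\avg)$ of networks with $L$ hidden layers therefore form a linear subspace $\mathsf V_L$ of $C(K)^2$. The expectation exists because $\|\Psi\ran\|$ is either bounded or dominated by a finite linear combination of products of independent copies of $|f|$. For the same reason, $\E\|\Psi\ran\|^q<\infty$ whenever $\E|f|^q<\infty$.

\section{Attainable pairs}\label{sec:pairs}

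\subsection{Key duality result}

We first remove the fluctuations of the random mode from the problem.

\begin{lemma}\label{lem:means}
The set $\Att_L$ is the closure of $\mathsf V_L$, also when the hidden biases are filtered as in Theorem~\ref{thm:bias}. If $q\ge1$ and $\E|f|^q<\infty$, then $\Att_L$ does not change when \eqref{eq:attain} is strengthened to $\E\|\Psi\ran-\zeta\|^q<\epsilon^q$.
\end{lemma}

For a complex measure $\nu$ on $K$, define the measure $T^*\nu$ on $\R^d$ by $\int g\,dT^*\nu=\int Tg\,d\nu$. We call $\nu$ \emph{confined} if $T^*\nu$ is carried by $K$. The point mass $\delta_0$ is always confined. Other measures may be confined through cancellation, even if the filter moves every nonzero point out of $K$ with positive probability.

\begin{proposition}\label{prop:dual}
A pair $(\zeta,\xi)$ lies in $\Att_1$ if and only if
\[
\int\zeta\,d\nu=\int\xi\,dT^*\nu\qquad\text{for every confined }\nu .
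\]
\end{proposition}

Theorem~\ref{thm:criterion} follows by deciding when confined measures other than multiples of $\delta_0$ exist. The Mellin transform turns $T^*$ into multiplication by $M_\eta$, and it turns measures on $[-1,1]$ into bounded holomorphic functions on $\Half$. A nontrivial confined measure therefore exhibits $M_\eta$ as a quotient of two such functions. For the converse we must construct a finite measure from an arbitrary quotient, and there we use that $M_\eta$ has no poles in $\Strip$.

\subsection{Examples}

\begin{example}[Finite moments]
By condition (iv), one hidden layer is universal in both modes for Gaussian, log-normal, gamma and Poisson filters. It is not universal for any bounded filter.
\end{example}

\begin{example}[Heavy tails]
Let $a>1$ and $c=(a-1)/a$. The Pareto filter, with $\Prob[f>t]=(c/t)^a$ for $t\ge c$, has $M_\eta(s)=ac^s/(a-s)$. This is of bounded type, with $u(s)=(a-s)/(a+s)$. So one hidden layer is not universal, although the filter is unbounded.

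The shifted Pareto filter, with $\Prob[f>t]=(1+t/(a-1))^{-a}$ for $t\ge0$, has
\[
M_\eta(s)=(a-1)^s\,\Gamma(1+s)\Gamma(a-s)/\Gamma(a).
\]
A bounded holomorphic function on $\Half$ that vanishes at the poles $a,a+1,\dots$ is zero, by the Blaschke condition. So here one hidden layer is universal. Thus the tail exponent does not decide the question.
\end{example}

\begin{example}[Filtered biases]
The ReLU, the leaky ReLU and the powers of the ReLU are positively homogeneous, and so they violate condition (iii) of Theorem~\ref{thm:bias}. Every nonpolynomial real-analytic $\sigma$ satisfies it. Indeed, infinitely many of its Taylor coefficients $a_k$ at $0$ are nonzero, and then so are infinitely many of the numbers $(\theta^k-\lambda)a_k$. This covers tanh, the logistic function, softplus and GELU.
\end{example}

\subsection{Explicit description for bounded filters}

If the filter is bounded and $x$ is small, then $T\xi(x)$ involves only values of $\xi$ on $K$, and \eqref{eq:T} imposes a constraint. For nonnegative filters there is no other constraint.

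\begin{proposition}\label{prop:bounded}
Let $f\ge0$ have essential supremum $A<\infty$. Then $(\zeta,\xi)\in\Att_1$ if and only if $\zeta=T\xi$ on $A^{-1}K$.
\end{proposition}

For dropconnect this equation can be solved for $\xi$, which leads to Theorem~\ref{thm:dropconnect}. In fact, every shallow dropconnect network satisfies $\Psi\avg=\Pi\,\E\Psi\ran$ on all of $\R^d$. Hence
\[
\|\Psi\avg-\Pi\zeta\|\le\Bigl(\frac{1+p}{1-p}\Bigr)^d\,\E\|\Psi\ran-\zeta\|,
\]
and the same bound holds on $[0,1]^d$ and on balls around the origin.

\begin{example}
\citet{manita} approximate $\zeta(x)=(x-1)_+$ in the random mode with $p=1/2$, and find that their network predicts $2(x/2-1)_+$. This function is $\Pi\zeta$. On an interval containing the origin, every shallow dropconnect approximation of $\zeta$ therefore makes the same error.
\end{example}

\subsection{Why a second hidden layer frees the modes}

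Linear functions are fixed by $T$, so a first hidden layer can pass the input on almost unchanged in both modes. A unit in the second layer can also receive one filtered edge from a constant unit. That edge carries $f$ in the random mode and $1$ in the other mode. The second layer then acts as an ordinary shallow network with one extra input, whose law reveals the mode. This is the idea of the proof of Theorem~\ref{thm:two}.

\section{Approximation rates for Gaussian filters}\label{sec:rates}

In this section $f\sim\mathcal N(1,\alpha)$. Let $\err_N(\zeta,\xi)$ be the infimum of all $\epsilon$ for which \eqref{eq:attain} holds for a network with one hidden layer of at most $N$ units. Polynomials are regarded as functions on $\R^d$. For a multi-index $k$ we have
\begin{equation}\label{eq:eigen}
Tx^k=\Bigl(\prod_{i=1}^d\E f^{k_i}\Bigr)x^k .
\end{equation}
The factor equals one if $x^k$ is multilinear, and it exceeds one otherwise.

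\begin{theorem}\label{thm:rate}
Let $\sigma$ be the ReLU. Let $\zeta$ and $\xi$ be polynomials with $\zeta\ne T\xi$, and let $m$ be the least degree of a monomial of $\zeta-T\xi$. There are constants $c,C>0$ such that
\[
c\,(\log N)^{-m/2}\le\err_N(\zeta,\xi)\le C\,(\log N)^{-m/2}\qquad\text{for all }N\ge2.
\]
The lower bound holds for every activation function of at most linear growth.
\end{theorem}

\subsection{Heuristic description of the construction}

Among $dN$ Gaussian filters, the largest is of order $\sqrt{\log N}$. For inputs smaller than $1/\sqrt{\log N}$, the network therefore behaves as if its filters were bounded, and its random mode must be close to $T\xi$. This gives the lower bound.

For the upper bound we extend $\xi$ beyond $K$ in such a way that $T$ maps the extension close to $\zeta$. The extension may be as large as a small power of $N$. The difficulty is to make its large oscillations cancel for all inputs at once.

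\subsection{Extensions that are almost invisible in the random mode}

\begin{lemma}\label{lem:extension}
For all integers $k,r\ge0$ there is a constant $C$ with the following property. For every integer $n\ge1$ there is a $\phi_{k,n}\in C^r(\R)$ such that $\phi_{k,n}(y)=y^k$ on $[-1,1]$,
\[
|\phi_{k,n}^{(j)}(y)|\le C^n(1+|y|)^k\quad(0\le j\le r),\qquad\text{and}\qquad
\sup_{x\in\R}|\E\,\phi_{k,n}(fx)|\le Cn^{-k/2}.
\]
\end{lemma}

The proof first uses a stopped Brownian motion to reduce to a centered Gaussian. It then applies a differential operator of Post--Widder type \citep{widder} to a cutoff function. The next lemma turns smooth functions into networks, by the sampling method of \citet{barron}; see \citet{klusowski} for the ReLU.

\begin{lemma}\label{lem:sampling}
Let $\sigma$ be the ReLU and let $J\ge1$. Suppose that $\Phi\in C^{d+3}(\R^d)$ and all its derivatives up to order $d+3$ are bounded by $H(1+|y|)^J$. Then for all $R\ge2$ and $N\ge1$,
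\[
\err_N(T\Phi,\Phi)\le CHR^C\bigl(N^{-1/2}+e^{-cR^2}\bigr),
\]
where $c,C>0$ depend only on $d$, $J$ and $\alpha$.
\end{lemma}

\section{Discussion}\label{sec:discussion}

\citet{manita} close by asking why expectation-replacement works so well. For filters on the edges, our results show that accuracy of the random mode cannot be the whole reason. Whenever one hidden layer can make the modes agree on all targets, it can also make them disagree arbitrarily, apart from the value at the origin. Two hidden layers can always make them disagree. An explanation must therefore use the data, the size of the network or the training algorithm.

\subsection{Limitations of our results}

We measure errors uniformly on a cube that contains the origin. On a particular data distribution the obstruction can be small or absent. For instance, every function on $\{0,1\}^d$ is the restriction of a multilinear polynomial.

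Apart from Theorem~\ref{thm:dropconnect}, the negative results concern approximation in expectation as in \eqref{eq:attain}, and we have not proved them for approximation in probability. Filtered biases are treated only for dropconnect. The sharp rates are restricted to Gaussian filters and polynomial targets.

\section{Conclusion}\label{sec:conclusion}

With independent filters on all edges, universal approximation in both modes needs either one or two hidden layers, and the Mellin transforms of the filter decide which. Dropconnect with unfiltered biases needs two. Gaussian filters need only one, but the second layer reduces the required number of units exponentially.

\appendix

\section{Proofs of Section~\ref{sec:pairs} and of Theorems~\ref{thm:criterion}--\ref{thm:two}}

\subsection{Proof of Lemma~\ref{lem:means}}

Since $\|\E\Psi\ran-\zeta\|\le\E\|\Psi\ran-\zeta\|$, every attainable pair lies in the closure of $\mathsf V_L$.

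Conversely, the average of $n$ independent copies of a network $\Psi$ is a network of the same depth, with expectation-replacement mode $\Psi\avg$. Its random mode converges almost surely to $\E\Psi\ran$ in $C(K)$, by the strong law of large numbers in a separable Banach space \citep[Corollary~7.10]{lt}. The $q$-th power of its norm is dominated by an average of copies of $\|\Psi\ran\|^q$, so it is uniformly integrable if $\E|f|^q<\infty$. The convergence then also holds in $L^q$. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

We use a standard extension of an argument of \citet{hornik}.

\begin{lemma}\label{lem:discr}
Let $\rho$ be a complex measure on $\R^n$. Suppose that $\rho$ has compact support, or that $\sigma$ grows at most linearly and $\int|y|\,d|\rho|<\infty$. If $\int\sigma(w\cdot y+b)\,d\rho(y)=0$ for all $w$ and $b$, then $\rho=0$.
\end{lemma}

\begin{proof}
On a compact set, the functions $\sigma(w\cdot y+b)$ span a dense subspace of the continuous functions \citep{leshno}. This settles the first case.

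In the second case $\sigma$ is a tempered distribution and not a polynomial, so the support of $\hat\sigma$ contains a point $\omega\ne0$. Fix $w$ and let $\lambda$ be the image of $\rho$ under $y\mapsto-w\cdot y$. Then $\sigma*\lambda=0$. Suppose that $\hat\lambda$ has no zero on some open interval around $\omega$, and let $\hat\varphi$ be any test function supported in that interval.

Wiener's division lemma states that a compactly supported Fourier transform of an $L^1$ function remains such a transform after division by the transform of a finite measure with no zeros on that support. Hence $\hat\varphi/\hat\lambda=\hat\psi$ for some $\psi\in L^1$. The derivative $\hat\lambda'$ is also the transform of a finite measure. Applying the division lemma to $\hat\psi'=(\hat\varphi'\hat\lambda-\hat\varphi\hat\lambda')/\hat\lambda^2$ therefore gives $t\psi(t)\in L^1$. By Fubini's theorem, $\sigma*\varphi=(\sigma*\lambda)*\psi=0$. As $\hat\varphi$ was arbitrary, this contradicts the choice of $\omega$.

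It follows that $\hat\rho(-\omega w)=\hat\lambda(\omega)=0$ for every $w$, and so $\rho=0$.
\end{proof}

By \eqref{eq:T}, the space $\mathsf V_1$ is spanned by the pairs $(Tg,g)$ with $g(y)=\sigma(w\cdot y+b)$. Constants are included by taking $w=0$. A pair $(\nu,-\nu')$ of measures on $K$ thus annihilates $\mathsf V_1$ exactly when $\int g\,d(T^*\nu-\nu')=0$ for all these $g$. The measure $T^*\nu$ has a finite first moment, and it has compact support if $f$ is bounded. By Lemma~\ref{lem:discr}, the condition is equivalent to $\nu'=T^*\nu$. The proposition follows from Lemma~\ref{lem:means} and the Hahn--Banach theorem. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}

We use two classical facts \citep[Chapter~11]{duren}. First, a sequence $(s_j)$ in $\Half$ is the zero sequence of a nonzero bounded holomorphic function if and only if it satisfies the Blaschke condition $\sum_j\re s_j/(1+|s_j|^2)<\infty$. Second, every function in the Hardy space $H^2(\Half)$ is the Laplace transform of a function in $L^2(0,\infty)$. The next two lemmas are classical as well, and we include their short proofs.

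\begin{lemma}\label{lem:support}
Let $\lambda$ be a complex measure on $(0,\infty)$ with $\int(1+y)\,d|\lambda|<\infty$. If $\Lambda(s)=\int y^s\,d\lambda$ extends from $\Strip$ to a bounded holomorphic function on $\Half$, then $\lambda$ is carried by $(0,1]$.
\end{lemma}

\begin{proof}
For $a>1$, Mellin inversion and Fubini's theorem give
\[
\int(1-a/y)_+\,d\lambda(y)=\frac1{2\pi i}\int_{\re s=1/2}\frac{\Lambda(s)a^{-s}}{s(s+1)}\,ds .
\]
Moving the line of integration to the right shows that this is zero. The second distributional derivative of the left-hand side with respect to $a$ is $a^{-1}\lambda(da)$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $G$ be holomorphic on $\Half$ and continuous on its closure, with $|G|\le1$ on the imaginary axis. Suppose that $Gu=v$ for bounded holomorphic functions $u\not\equiv0$ and $v$ on $\Half$. Then $|G(s)|\le e^{\tau\re s}$ on $\Half$ for some $\tau\ge0$.
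\end{lemma}

\begin{proof}
We may assume that $|u|,|v|\le1$, so that $\log^+|G|\le-\log|u|$. Fix $s_0$ with $u(s_0)\ne0$. On the arc $z=Re^{i\vartheta}$, the Poisson kernel of the half-disc $\Half\cap\{|s|<R\}$ is
\[
P_R(s,z)=\frac{2(R^2-|s|^2)\re s\,\re z}{\pi|z-s|^2|z+\bar s|^2}.
\]
As $R\to\infty$, the ratio $P_R(s,z)/P_R(s_0,z)$ tends to $\re s/\re s_0$, uniformly in $z$. The function $\log^+|G|$ is subharmonic and vanishes on the diameter, and $\log|u|$ is subharmonic and nonpositive. Hence
\[
\log^+|G(s)|\le\int_{-\pi/2}^{\pi/2}\log\frac1{|u(z)|}\,P_R(s,z)\,d\vartheta
\le\Bigl(\frac{\re s}{\re s_0}+o(1)\Bigr)\log\frac1{|u(s_0)|}.\qedhere
\]
\end{proof}

Note that $M_\eta$ is continuous on the closure of $\Strip$ and that $|M_\eta|\le1$ on the imaginary axis. Also $M_\eta\not\equiv0$, because $M_\eta(1)\ge1$. The implication (ii)$\Rightarrow$(i) is trivial.

\medskip\noindent\emph{Proof of (iii)$\Rightarrow$(ii).}
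By Proposition~\ref{prop:dual}, it suffices to show that every confined measure is a multiple of $\delta_0$. Suppose that a confined $\nu$ is not. Since polynomials are dense in $C(K)$, there is a multi-index $k\ne0$ with $\int x^k\,d\nu\ne0$. Let $I=\{i:k_i>0\}$ and $\eta_i=k_i\bmod2$. For $s\in\Half^I$ define
\[
u(s)=\int\prod_{i\in I}\chi_{\eta_i}(x_i,s_i)\,d\nu(x),\qquad
v(s)=\int\prod_{i\in I}\chi_{\eta_i}(y_i,s_i)\,dT^*\nu(y).
\]
Both measures are carried by $K$, so $u$ and $v$ are bounded and holomorphic. Moreover, $u((k_i)_{i\in I})\ne0$. Since $\chi_\eta$ is multiplicative in its first argument,
\[
v(s)=u(s)\prod_{i\in I}M_{\eta_i}(s_i)\qquad(s\in\Strip^I).
\]
No factor on the right vanishes identically, so the product is nonzero at some point of $\Strip^I$. Freezing all coordinates but one at that point shows that some $M_{\eta_i}$ is of bounded type. This contradicts (iii).

\medskip\noindent\emph{Proof of (i)$\Rightarrow$(iii).}
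Suppose that $M_\eta=v/u$ is of bounded type. We construct a confined measure $\nu$ with $T^*\nu\ne\nu$, which contradicts (i) by Proposition~\ref{prop:dual}. We may take $d=1$, since $T^*$ acts on measures on a coordinate axis as it does in one dimension.

List the poles $s_j$ of $v/u$ in $\Half$ with multiplicity. They are among the zeros of $u$, so they satisfy the Blaschke condition. They lie outside $\Strip$, so $\re(s_j+1)\le2\re s_j$, and the points $s_j+1$ satisfy the Blaschke condition as well. Hence there is a holomorphic function $B\not\equiv0$ on $\{\re s>-1\}$ with $|B|\le1$ and with zeros $s_j$. Lemma~\ref{lem:growth} applies to $G=Bv/u$ and gives $|G(s)|\le e^{\tau\re s}$.

The function $u_1(s)=B(s)e^{-\tau s}/(s+2)$ belongs to $H^2$ of the half-plane $\{\re s>-1\}$. Therefore
\[
u_1(s)=\int_0^\infty e^{-st}\psi(t)\,dt\qquad\text{with } e^t\psi(t)\in L^2(0,\infty).
\]
In particular $\psi\in L^1$, and we can define the finite measure
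\[
\nu=\frac12\int_0^\infty\bigl(\delta_{e^{-t}}+(-1)^\eta\delta_{-e^{-t}}\bigr)\psi(t)\,dt
\]
on $[-1,1]$. Both $\nu$ and $T^*\nu$ are even if $\eta=0$ and odd if $\eta=1$. For $s\in\Strip$ we have $\int\chi_\eta(x,s)\,d\nu=u_1(s)$, and so
\[
2\int_{(0,\infty)}y^s\,dT^*\nu=M_\eta(s)u_1(s)=\frac{G(s)e^{-\tau s}}{s+2}.
\]
The right-hand side is bounded on $\Half$. By Lemma~\ref{lem:support} and parity, $\nu$ is confined.

If $T^*\nu=\nu$, then $M_\eta u_1=u_1$, so $M_\eta\equiv1$ on the closure of $\Strip$. From $M_\eta(0)=1$ we get $f\ne0$ almost surely, and $f>0$ almost surely if $\eta=1$. In both cases $\E|f|^{it}=1$ for all real $t$, so $|f|=1$ almost surely. Since $\E f=1$, the filter is constant, which we excluded.

\medskip\noindent\emph{Proof of (iii)$\Leftrightarrow$(iv).}
Define measures on $(0,\infty)$ by $\lambda_\eta(\cdot)=\Prob[f\in\cdot\,]+(-1)^\eta\Prob[-f\in\cdot\,]$. Then $M_\eta(s)=\int y^s\,d\lambda_\eta$. If $\lambda_\eta$ is carried by $(0,R]$ with $R\ge1$, then $M_\eta$ is of bounded type, with $u(s)=R^{-s}$.

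Conversely, if all moments are finite, then $M_\eta$ is holomorphic on $\Half$. If it is of bounded type, Lemma~\ref{lem:growth} gives $|M_\eta(s)|\le e^{\tau\re s}$. After a dilation, Lemma~\ref{lem:support} shows that $\lambda_\eta$ is carried by $(0,e^\tau]$.

Since $|\lambda_1|\le\lambda_0$, condition (iii) thus holds exactly when $\lambda_1$ has unbounded support. This is (iv). \qed

\subsection{Proof of Proposition~\ref{prop:bounded}}

By Proposition~\ref{prop:dual}, it suffices to show that the confined measures are exactly the measures carried by $A^{-1}K$. Every such measure is clearly confined.

Conversely, let $\nu$ be confined. For a monomial $P$ in $x_2,\dots,x_d$, let $\nu_P$ be the image of $P\,d\nu$ under $x\mapsto x_1$. Then
\[
\E f^k\;\E P(\mathbf f)\int t^k\,d\nu_P(t)=\int y_1^kP(y)\,dT^*\nu(y),
\]
and the right-hand side is bounded in $k$. Since $\E P(\mathbf f)>0$ and $(\E f^k)^{1/k}\to A$, we obtain $\limsup_k|\int t^k\,d\nu_P|^{1/k}\le1/A$. The Laurent series at infinity of $\int(z-t)^{-1}d\nu_P(t)$ therefore converges for $|z|>1/A$. By Stieltjes inversion, $\nu_P$ is carried by $[-1/A,1/A]$. As $P$ was arbitrary, $\nu$ is carried by $\{|x_1|\le1/A\}$. The same argument applies to the other coordinates. \qed

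\subsection{Proof of Theorem~\ref{thm:dropconnect}}\label{app:dropconnect}

Let $Z_i$ be the operator that sets the $i$-th argument of a function to zero. Define
\[
Dg(x)=g(\theta x),\qquad S=\prod_{i=1}^d(\theta+pZ_i).
\]
The $Z_i$ are commuting projections, and they commute with $D$. We have $DT=S$ and
\[
(\theta+pZ_i)^{-1}=\theta^{-1}(1-pZ_i)=Z_i+\theta^{-1}(1-Z_i).
\]
Thus $\Pi=S^{-1}D$. The condition of Proposition~\ref{prop:bounded} reads $D\zeta=S\xi$ on $K$, that is, $\xi=\Pi\zeta$. In the same way, \eqref{eq:T} gives $\Psi\avg=\Pi\,\E\Psi\ran$.

Next consider approximation in probability. Fix $x$, and let $\Delta$ be the difference of two independent copies of $\Psi\ran(x)$. It is a sum of independent centered variables $X$, one for each hidden unit. Each $X$ takes each of its values with probability at least $\gamma=\min(p,\theta)^{2d+2}$. Hence $\E X^4\le\gamma^{-1}(\E X^2)^2$, and
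\[
\E\Delta^4\le(3+\gamma^{-1})(\E\Delta^2)^2 .
\]
By the Paley--Zygmund inequality, $\Prob[\Delta^2\ge\frac12\E\Delta^2]$ is bounded below independently of the network. So if $\Psi\ran(x)\to\zeta(x)$ in probability along a sequence of networks, the variances tend to zero and the means tend to $\zeta(x)$. Since $\Pi$ involves finitely many point evaluations, $\Psi\avg\to\Pi\zeta$ pointwise. The weaker requirement therefore yields no new pairs.

Finally, write $\zeta=\sum_U\zeta_U$ with $\zeta_U=\prod_{i\in U}(1-Z_i)\prod_{i\notin U}Z_i\,\zeta$. Then $(\Pi\zeta)_U=\theta^{-|U|}D\zeta_U$. So $\Pi\zeta=\zeta$ if and only if
\[
\zeta_U(\theta x)=\theta^{|U|}\zeta_U(x)\qquad\text{for all }U\text{ and all }x\in K.
\]
Multilinear polynomials satisfy this. Conversely, suppose that it holds and that $\zeta$ is $C^d$ near $0$. For small $x$, the value $\zeta_U(x)$ is the iterated integral of $\partial_U\zeta=(\prod_{i\in U}\partial_i)\zeta$ from $0$ to $x_i$, $i\in U$, with the other arguments set to zero. Hence for every $x\in K$,
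\[
\zeta_U(x)=\lim_{n\to\infty}\theta^{-n|U|}\zeta_U(\theta^nx)=\partial_U\zeta(0)\prod_{i\in U}x_i ,
\]
and $\zeta$ is multilinear. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

We keep $S$ and $D$ from Appendix~\ref{app:dropconnect} and write $\sigma_\theta(t)=\sigma(\theta t)$. A hidden unit with weights $\theta w$ and filtered bias $\theta b$ contributes the pair
\begin{equation}\label{eq:biaspair}
\Bigl(S\bigl[\theta\sigma(w\cdot x+b)+p\,\sigma(w\cdot x)\bigr],\ \sigma_\theta(w\cdot x+b)\Bigr).
\end{equation}
The space $\mathsf V_1$ is spanned by these pairs and the constant pair $(1,1)$. Again (ii)$\Rightarrow$(i) is trivial.

\medskip\noindent\emph{Proof of (iii)$\Rightarrow$(ii).}
Let a pair $(\nu,\nu')$ of real measures annihilate all pairs \eqref{eq:biaspair}, and put $\rho=S^*\nu$. Convolve the resulting identity, as a function of $b$, with the derivative of a test function $\varphi$. This removes the term $\sigma(w\cdot x)$ and makes the other terms smooth. Applying $\partial_w^k$ at $w=0$ gives
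\[
\Bigl(\theta\,\sigma\int x^k\,d\rho+\sigma_\theta\int x^k\,d\nu'\Bigr)*\varphi^{(|k|+1)}=0 .
\]
Since $\varphi$ is arbitrary, the function in parentheses is a polynomial. By (iii), and since $\sigma$ is not a polynomial, both integrals vanish. This holds for every $k$, so $\rho=\nu'=0$. As $S$ is invertible on $C(K)$, also $\nu=0$. Hence $\mathsf V_1$ is dense.

\medskip\noindent\emph{Proof of (i)$\Rightarrow$(iii).}
Suppose that $\sigma_\theta-\lambda\sigma$ is a polynomial of degree at most $n$, where $n\ge1$. The space $\mathcal P_n$ of polynomials of degree at most $n$ is closed in $C(K)$ and invariant under $S$ and $D$. Given a network, put
\[
g=\sum_jc_j\sigma(w_j\cdot x+b_j),\qquad h=\sum_jc_j\sigma(w_j\cdot x).
\]
Modulo $\mathcal P_n$ we have $\E\Psi\ran\equiv S(\theta g+ph)$, $\Psi\avg\equiv\lambda g$ and $Dh\equiv\lambda h$. Every $(\zeta,\xi)\in\Att_1$ therefore satisfies
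\[
(D-\lambda)(\lambda\zeta-\theta S\xi)\in\mathcal P_n .
\]
Take $\zeta=\xi=x^k$, a monomial that involves exactly $r$ variables. The left-hand side is then $(\theta^{|k|}-\lambda)(\lambda-\theta^{1+r})x^k$. We can choose $r\in\{1,2\}$ and $|k|>n$ so that neither factor vanishes. Then $(x^k,x^k)\notin\Att_1$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Fix $w\in\R^d$ and $a,b\in\R$, and let $\ell(x)=w\cdot x$. Since $T\ell=\ell$, Proposition~\ref{prop:dual} gives $(\ell,\ell)\in\Att_1$. For $\delta\in(0,1)$, choose a network $\Xi$ with one hidden layer such that $\E\Xi\ran$ and $\Xi\avg$ are within $\delta$ of $\ell$. Let $\Xi_n$ be the average of $n$ independent copies of $\Xi$.

Add to $\Xi_n$ a hidden unit with zero incoming weights, a bias $b_0$ with $\sigma(b_0)\ne0$, and outgoing weight $a/\sigma(b_0)$. Add $b$ to the output bias, apply $\sigma$ to the output, and connect the result to a new output by an edge of weight one. This shows that
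\[
\bigl(\E\,\sigma(\Xi_n\ran+af+b),\ \sigma(\Xi\avg+a+b)\bigr)\in\mathsf V_2 .
\]
Now let $n\to\infty$ and then $\delta\to0$. Composition with $\sigma$ is continuous on $C(K)$. In each of the two limits, the norms of the integrands are uniformly bounded if $f$ is bounded, and uniformly integrable if $\sigma$ grows at most linearly. Hence
\[
\bigl(\E\,\sigma(\ell+af+b),\ \sigma(\ell+a+b)\bigr)\in\Att_2 .
\]

Let $\mu$ be the law of $f$, and let $(\nu,-\nu')$ annihilate the closed subspace $\Att_2$. Then
\[
\int\sigma(w\cdot x+at+b)\,d(\nu\otimes\mu-\nu'\otimes\delta_1)(x,t)=0\qquad\text{for all }w,a,b.
\]
Lemma~\ref{lem:discr} in dimension $d+1$ gives $\nu\otimes\mu=\nu'\otimes\delta_1$. Since $\mu\ne\delta_1$, restricting to $\{t\ne1\}$ gives $\nu=0$, and then $\nu'=0$. \qed

\section{Proofs of Section~\ref{sec:rates}}

The constants $c$ and $C$ may change from line to line. They never depend on $n$, $N$, $R$ or $H$.

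\subsection{Proof of Lemma~\ref{lem:extension}}

Write $k=2l+\eta$ with $\eta\in\{0,1\}$. Put $\kappa=1+2\eta$ and $\beta=l+\kappa/2$, so that $\beta\ge1/2$ and $\beta>k/2$. Let $X_a$ denote a gamma variable with shape $a$ and scale one.

\medskip\noindent\emph{Step 1: reduction to a centered Gaussian.}
Let $V$ be the Euclidean norm of $\mathbf u+\sqrt\alpha\,Z$, where $\mathbf u$ is any unit vector in $\R^\kappa$ and $Z$ is standard Gaussian in $\R^\kappa$. Let $\gamma$ be the density of $f$. The density of $V$ on $(0,\infty)$ is $\gamma(t)+\gamma(-t)$ for $\kappa=1$, and it is $t(\gamma(t)-\gamma(-t))$ for $\kappa=3$. So for even functions $h$ of polynomial growth,
\begin{equation}\label{eq:radial}
\E[f^\eta h(f)]=\E\,h(V).
\end{equation}

Let $W$ be a standard Brownian motion in $\R^\kappa$, and let $\tau$ be the first time $t$ at which $\alpha|W_t|^2=1-t$. By continuity, $0<\tau<1$ almost surely. Put $Y=\sqrt{1-\tau}\in(0,1)$. By the strong Markov property, $W_1=W_\tau+YZ$, where $Z$ is standard Gaussian and independent of the path up to time $\tau$. Also $\sqrt\alpha\,W_\tau/Y$ is a unit vector. Taking $V$ independent of $Y$, we conclude that
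\begin{equation}\label{eq:mixture}
(YV)^2\overset{d}{=}\alpha|W_1|^2\overset{d}{=}2\alpha X_{\kappa/2}.
\end{equation}

\medskip\noindent\emph{Step 2: a cutoff.}
We use the usual cutoff by repeated averaging \citep[Section~1.3]{hormander}. Let $n'=n+r+1$, let $U_1,\dots,U_{n'}$ be independent and uniform on $[0,1/n']$, and put
\[
Q_0(v)=\Prob[U_1+\dots+U_{n'}>\log v]\qquad(v\ge0).
\]
Then $0\le Q_0\le1$, with $Q_0=1$ on $[0,1]$ and $Q_0=0$ on $[e,\infty)$. As a function of $\log v$, it is a step function convolved with $n'$ box kernels. The derivative of one such kernel has total variation $2n'$. So $Q_0\in C^{n+r}$, and with $\mathcal E=v\,\frac{d}{dv}$ we have $|\mathcal E^jQ_0|\le(2n')^j$ for $j\le n+r$.

Define
\[
Q=\prod_{j=0}^{n-1}\Bigl(1+\frac{\mathcal E}{\beta+j}\Bigr)Q_0 .
\]
Again $Q=1$ on $[0,1]$ and $Q=0$ on $[e,\infty)$. Since $\beta+j\ge(j+1)/2$, we have for $i\le r$ that
\begin{equation}\label{eq:Qbound}
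|\mathcal E^iQ|\le(2n')^r\prod_{j=1}^n\Bigl(1+\frac{4n'}j\Bigr)=(2n')^r\binom{4n'+n}{n}\le C^n .
\end{equation}
For compactly supported $h\in C^1[0,\infty)$, integration by parts gives
\[
\E\bigl[(h+a^{-1}\mathcal Eh)(X_a)\bigr]=\E\,h(X_{a+1}).
\]
The operator $\mathcal E$ commutes with dilations. Applying this identity $n$ times, we find that
\begin{equation}\label{eq:shift}
\E\,Q(vX_\beta)=\E\,Q_0(vX_{\beta+n})\qquad(v\ge0).
\end{equation}

\medskip\noindent\emph{Step 3: the extension.}
Set
\[
\phi_{k,n}(y)=y^k\,\frac{\E[Y^{2l}Q(Y^2y^2)]}{\E\,Y^{2l}}.
\]
Since $Y<1$, this equals $y^k$ on $[-1,1]$. The function $y\mapsto Q(y^2)$ is locally constant outside $\{1\le y^2\le e\}$. By \eqref{eq:Qbound}, its derivatives up to order $r$ are bounded by $C^n$. The required bounds on the derivatives of $\phi_{k,n}$ follow.

We now apply \eqref{eq:radial}, \eqref{eq:mixture} and \eqref{eq:shift} in turn. Weighting the law of $X_{\kappa/2}$ by the $l$-th power gives a multiple of the law of $X_\beta$, and so
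\[
\E\,\phi_{k,n}(fx)=x^k\,\frac{\E[(YV)^{2l}Q((YV)^2x^2)]}{\E\,Y^{2l}}
=c\,x^k\,\E\,Q(2\alpha x^2X_\beta)=c\,x^k\,\E\,Q_0(2\alpha x^2X_{\beta+n}).
\]
Finally, $0\le Q_0(v)\le(e/v)^{k/2}$. Therefore
\[
|\E\,\phi_{k,n}(fx)|\le C\,\E X_{\beta+n}^{-k/2}=C\,\frac{\Gamma(\beta+n-k/2)}{\Gamma(\beta+n)}\le Cn^{-k/2},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Multiply $\Phi$ by $\psi(y/R)$, where $\psi$ is a fixed smooth function that equals one on $K$ and vanishes outside $2K$. The Fourier transform of the product is bounded by $CHR^{J+d}(1+|\omega|)^{-d-3}$. For $h\in C^2$ and $|t|\le R$, Taylor's formula reads
\[
h(t)=h(-R)\,\sigma(1)+h'(-R)\,\sigma(t+R)+\int_{-R}^Rh''(b)\,\sigma(t-b)\,db .
\]
Apply it with $h(t)=e^{i|\omega|_1t}$ and $t=\omega\cdot y/|\omega|_1$, insert the result into the Fourier inversion formula, and take real parts. This gives a signed measure $\Lambda$ on $\{|w|_1\le1,\ |b|\le R\}$, of total variation $v\le CHR^{J+d+1}$, such that
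\[
g(y):=\int\sigma(w\cdot y+b)\,d\Lambda(w,b)
\]
equals $\Phi$ on $RK$. On all of $\R^d$ we have $|g-\Phi|\le CHR^C(1+|y|)^J$. The Gaussian tail bound then gives
\begin{equation}\label{eq:tail}
\|Tg-T\Phi\|\le CHR^Ce^{-cR^2}.
\end{equation}

If $v=0$, take the zero network. Otherwise draw $N$ independent pairs $(w_j,b_j)$ from $|\Lambda|/v$, and give them output weights $\pm v/N$ according to the sign of $\Lambda$. With respect to the sample and the filters together, $\Psi\ran$ is an average of independent terms with mean $Tg$.

Let $\varepsilon_j$ be independent random signs. We use symmetrization, the homogeneity of $\sigma$, and the contraction principle \citep[Lemma~6.3 and Theorem~4.12]{lt}. The last of these removes the $1$-Lipschitz function $\sigma$ at the cost of a factor two. We obtain
\[
\E\|\Psi\ran-Tg\|\le\frac{4v}N\,\E\sup_{x\in K}\Bigl|\sum_{j=1}^N\varepsilon_j|f_j|\bigl((w_j\odot\mathbf f_j)\cdot x+b_j\bigr)\Bigr|\le\frac{CvR}{\sqrt N}.
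\]
The second inequality follows by estimating the $d+1$ coefficients of the affine function in $L^2$. The same argument with all filters equal to one gives $\E\|\Psi\avg-g\|\le CvR/\sqrt N$. For some sample, the sum of the two errors is at most its expectation. Combining this with \eqref{eq:tail} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Since $\err_N$ is finite and nonincreasing in $N$, it suffices to consider large $N$.

\medskip\noindent\emph{Lower bound.}
Suppose that a network with at most $N$ units satisfies \eqref{eq:attain}. Choose $R=C\sqrt{\log N}$ so that $dN\,\Prob[|f-1|>R]\le1/2$. The event $\mathcal G$ that all filters on input edges lie in $[1-R,1+R]$ then has probability at least $1/2$.

Conditionally on $\mathcal G$ the filters remain independent. Hence $\E[\Psi\ran\mid\mathcal G]=T_R\Psi\avg$, where $T_R$ is the operator in \eqref{eq:T} for the conditioned filter. It follows that $\|T_R\Psi\avg-\zeta\|\le2\epsilon$. For $x\in(R+1)^{-1}K$, the operator $T_R$ evaluates its argument only on $K$, where $\Psi\avg$ is within $\epsilon$ of $\xi$. Therefore
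\[
|\zeta-T_R\xi|\le3\epsilon\qquad\text{on }(R+1)^{-1}K .
\]

Choose a monomial of degree $m$ in $\zeta-T\xi$. Its coefficient in the polynomial $\zeta-T_R\xi$ tends to a nonzero limit as $R\to\infty$, because the moments of the conditioned filter converge. The degree of $\zeta-T_R\xi$ is bounded independently of $R$. Rescaling to $K$ and using the equivalence of norms on polynomials of bounded degree, we obtain $3\epsilon\ge c(R+1)^{-m}$.

\medskip\noindent\emph{Upper bound.}
By \eqref{eq:eigen}, $T$ is invertible on polynomials and $\xi-T^{-1}\zeta=\sum_{|k|\ge m}a_kx^k$ is a finite sum. Take the functions of Lemma~\ref{lem:extension} with $r=d+3$, and put
\[
\Phi(y)=T^{-1}\zeta(y)+\sum_{|k|\ge m}a_k\prod_{i=1}^d\phi_{k_i,n}(y_i).
\]
Then $\Phi=\xi$ on $K$. By independence of the filters, $\|T\Phi-\zeta\|\le Cn^{-m/2}$. Lemma~\ref{lem:sampling} applies with a fixed $J$ and with $H=C_1^n$ for some constant $C_1>1$. With $R=n$ it gives
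\[
\err_N(\zeta,\xi)\le Cn^{-m/2}+CC_1^nn^C\bigl(N^{-1/2}+e^{-cn^2}\bigr).
\]
Choose $n=\lfloor\log N/(4\log C_1)\rfloor$. Then $C_1^n\le N^{1/4}$, and the first term dominates. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

By \eqref{eq:eigen}, the monomials of $\zeta-T\zeta$ are exactly the non-multilinear monomials of $\zeta$. The first claim is therefore Theorem~\ref{thm:rate} with $\xi=\zeta$. For the second claim, apply Lemma~\ref{lem:sampling} to $\Phi=\zeta$ or to $\Phi=T^{-1}\zeta$, with $R=2+\log N$.

For the third claim, Appendix~\ref{app:sampling} with $R=2$ provides a function $g=\sum_{j\le N}c_j\sigma(w_j\cdot x+b_j)$ with
\[
|c_j|\le C/N,\qquad |w_j|_1\le1,\qquad |b_j|\le2,\qquad \|g-\zeta\|\le CN^{-1/2}.
\]
Following \citet{manita}, insert a first layer that contains $N$ copies of each unit $\sigma(\pm x_i)$. Connect each copy to unit $j$ of $g$ with weight $\pm w_{ji}/N$. The resulting network has $(2d+1)N$ hidden units, and its expectation-replacement mode is $g$.

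For the random mode, use $\sigma(ft)=\sigma(f)\sigma(t)+\sigma(-f)\sigma(-t)$. The input of unit $j$ takes the form
\[
b_j+\sum_{i=1}^dw_{ji}\bigl(A_{ji}\,\sigma(x_i)-A'_{ji}\,\sigma(-x_i)\bigr).
\]
Each $A_{ji}$ and each $A'_{ji}$ is an average of $N$ independent variables with bounded variance and with mean $\E\sigma(f)-\E\sigma(-f)=1$. So this input differs from $w_j\cdot x+b_j$ by $O(N^{-1/2})$ in expected supremum norm. Since $\sigma$ is Lipschitz and $\sum_j|c_j|\le C$, these errors contribute $O(N^{-1/2})$ to the output. The remaining error is $\sum_jc_j(f_j-1)\sigma(w_j\cdot x+b_j)$. Its expected norm is $O(N^{-1/2})$, by symmetrization and contraction as in Appendix~\ref{app:sampling}. \qed

\end{document}
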